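# When Is Global Experimentation Slow? Sharp Regret Bounds for Markets with Recurring States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can learn how to pay its suppliers by varying payments across suppliers within a day (local experimentation), or for everyone across days (global experimentation). Wager and Xu show that local experimentation has regret of order $\log T$ over $T$ days in the mean-field limit, and contrast this with the $\sqrt T$ lower bound for noisy bandits. In their model, however, daily noise comes from finitely many recurring market states, so the bandit bound does not apply. We find the minimax regret of global experimentation in this model, assuming exact mean-field observations, i.i.d. draws from $K$ unknown states, and smooth, strongly concave utilities. Under a nondegeneracy condition, it is of order
$$\log T+\min\{\sqrt T,\ (K/\log K)^{2/3}\}.$$
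The $\sqrt T$ barrier therefore holds exactly when $K\gtrsim T^{3/4}\log T$. If each day's state is revealed afterwards, $(K/\log K)^{2/3}$ is replaced by $K^{1/2}$. If the state frequencies are also known, the minimax regret is of order $\min\{\sqrt T,K^{1/3}\}$.

*Keywords:* experimental design, interference, minimax regret, unseen species.

## 1 Introduction

Suppliers in a marketplace compete for the same demand, so an experiment on a few of them need not predict what happens when all are paid more. The simplest remedy is to give everyone the same payment and compare days. The drawback is that days differ for reasons unrelated to the experiment. How much this matters depends on whether the same conditions ever return.

**Example 1 (Two Kinds of Weather).** A very large ride-sharing market is either rainy or dry, and its profit is determined by the weather and the payment. The platform does not record the weather. If it changes the payment very slightly each day, its profits fall into two tight clusters. Two days in the same cluster reveal the slope of profit in that weather. Weighting the two slopes by the cluster sizes estimates the gradient of average profit at almost no cost, however large the weather effect is.

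This paper determines how many kinds of days it takes to defeat this approach, and every other form of global experimentation.

### 1.1 Local and Global Experimentation

Wager and Xu (2021) perturb individual payments and use an equilibrium model to convert the response into that day's utility gradient. This gives logarithmic regret in large markets. In their Section 4.4, they appeal to Shamir (2013) to argue that global experimentation cannot beat $\sqrt T$.

Shamir's bound concerns observations with fresh noise. In the model of Wager and Xu, the noise that survives the mean-field limit is a draw from a finite set of states. The size of the separation within their model thus requires its own analysis.

### 1.2 The Role of the Number of States

Under the assumptions of Section 3 (exact observations, i.i.d. states, smooth and strongly concave utilities, nondegeneracy), we prove the following rates. They are sharp up to constants for all $K,T\ge2$.

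| Information about states | Minimax regret of global experimentation | Of order $\sqrt T$ exactly when |
|---|---|---|
| Hidden, as in Wager and Xu | $\log T+\min\{\sqrt T,(K/\log K)^{2/3}\}$ | $K\gtrsim T^{3/4}\log T$ |
| Revealed after each day | $\log T+\min\{\sqrt T,K^{1/2}\}$ | $K\gtrsim T$ |
| Revealed, with known frequencies | $\min\{\sqrt T,K^{1/3}\}$ | $K\gtrsim T^{3/2}$ |

The first row proves a $\sqrt T$ lower bound inside the marketplace model, using far fewer states than days. It also limits the separation: for fixed $K$, local and global experimentation have the same rate in $T$.

### 1.3 Related Work

Regret lower bounds of order $\sqrt T$ are known for noisy strongly concave optimization (Shamir, 2013) and for pricing (Keskin and Zeevi, 2014). Evaluating the same random function twice permits logarithmic regret (Agarwal et al., 2010). Here, second evaluations arise only by chance and must be recognized from the data. Zhang et al. (2022) reuse the preceding evaluation to reduce variance, but do not exploit recurrence. Munro et al. (2021) extend individual price perturbations to treatment effect estimation in a single market.

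Finitely many latent types also appear in posted-price learning (Cesa-Bianchi et al., 2019), including versions that reveal the type afterwards (Lykouris et al., 2025). Rewards there are discontinuous, and worst-case regret remains polynomial in $T$. We know of no earlier sharp dependence on $K$ for the problem studied here.

Our proofs use the method of polynomial approximation and moment matching developed for entropy and support-size estimation (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016, 2019). In particular, the Chebyshev correction in Appendix A.1 and the change of measure in Lemma 3 adapt ideas of Wu and Yang. Zeng et al. (2024) apply this method to causal inference with discrete covariates. The main new ingredient is a family of markets in which rare states hide the gradient from adaptive experiments of every size.

## 2 Designing Experiments when States Recur

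We begin informally. In $m$ days of tiny payment changes, the platform learns the slope of every state that appears twice. The remaining states have total probability $O(K/m)$. Polynomial extrapolation reduces the resulting bias to $K/(m\log K)$, at a regret of about $K^2/(m\log^2K)$. A conventional experiment with large payment changes costs $\sqrt m$. The better of these two costs peaks at $(K/\log K)^{2/3}$.

One might hope to combine the methods. Common states would be handled by matching, and large payment changes would be needed only for rare states, which contribute little variance. This works when states are revealed, and gives $K^{1/2}$.

It fails when they are hidden. Take two parallel utility curves that carry almost all the probability. Let each rare state follow one curve at low payments, then cross over and merge with the other. As the payment rises, the rare states move probability between the curves, and the net flow determines the optimal payment.

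The platform can measure the flow from the frequencies of the two curves, but this is a noisy bandit problem. It can instead watch states in transit, but their direction is visible only if they are seen twice. We arrange for repeated states to travel equally in both directions, while the net flow is nonzero.

## 3 Model: A Mean-Field Market with Recurring States

We use the mean-field model of Wager and Xu with linear revenue. Fix a revenue $\gamma$ per task, a compact payment interval $I\subset(0,\gamma)$ of length $\ell>0$, and constants $0<\sigma<M$. The allocation function $\omega:\mathbb R_+\to[0,1]$ is smooth, concave and nondecreasing, with $\omega(0)=0$ and $\omega'(0)\le1$.

**States and Utilities.** A state $a$ has probability $w_a\ge 0$, scaled demand $d_a>0$, and an average choice function $f_a:\mathbb R_+\to[0,1]$. This function is nondecreasing with bounded second derivative. It depends on $a$ because the distribution of supplier features may depend on the state. At payment $p$, the active fraction $\mu_a(p)$ is the unique solution of
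$$\mu=f_a\big(p\,\omega(d_a/\mu)\big),\tag{1}$$
and the platform earns
$$u_a(p)=(\gamma-p)\,\mu_a(p)\,\omega\big(d_a/\mu_a(p)\big).$$

Let $\mathcal M_K$ be the class of markets with at most $K$ states that satisfy the following.

**Assumption 1.** On $I$, each $\mu_a$ is positive and each $u_a$ is $C^2$, with $|u_a|,|u_a'|\le M$ and $-M\le u_a''\le-\sigma$. The mean utility $u=\sum_aw_au_a$ has a stationary point $p^*\in I$.

**Policies and Regret.** The states $A_1,A_2,\dots$ are i.i.d. with law $w$. On day $t$, the platform chooses one payment $p_t\in I$ without knowing $A_t$. It then observes $d_{A_t}$ and $\mu_{A_t}(p_t)$, and hence $U_t=u_{A_t}(p_t)$. A policy may be randomized and may depend on $K$, $T$ and the fixed constants. Its regret is
$$\mathbb E\sum_{t=1}^T\big(u(p^*)-u(p_t)\big).$$
By Assumption 1, each summand lies between $\frac\sigma2(p_t-p^*)^2$ and $\frac M2(p_t-p^*)^2$.

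Write $R^{\rm hid}(K,T)$ for the minimax regret over $\mathcal M_K$. Write $R^{\rm lab}(K,T)$ when the label $A_t$ is also observed after day $t$. Write $R^{\rm freq}(K,T)$ when, in addition, $w$ is known in advance.

**Nondegeneracy.** For the lower bounds, the class must contain a market that can be perturbed.

**Assumption 2.** Some one-state market $(d,f_0)$, with $f_0\in C^2$, satisfies the inequalities of Assumption 1 strictly and has its optimum $p_0$ in the interior of $I$. Writing $G(\mu)=\mu\,\omega(d/\mu)$, its equilibrium $\mu_0$ satisfies, on $I$,
$$0<\mu_0(p)<1,\qquad f_0'\big(p\,\omega(d/\mu_0(p))\big)>0,\qquad G'(\mu_0(p))>0.$$

**Example 2.** Take $\omega(x)=x/(1+x)$, $d=1$, $\gamma=9/4$, $I=[1/2,1]$, and a smooth choice function with $f_0(y)=y$ on $[1/4,3/4]$. Then $\mu_0(1+\mu_0)=p$ and $p_0=3/4$. Assumption 2 holds for small $\sigma$ and large $M$.

Throughout, $u_0$ is the utility of the reference market, and $x=(p-p_0)/\ell\in[-1,1]$ is the rescaled payment. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\omega,\gamma,I,\sigma,M$ and the reference market.

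The next lemma lets us specify a market through its utility curves.

**Lemma 1.** *Suppose Assumption 2 holds, and let $\Phi$ be a bounded subset of $C^2[-2,2]$. For all small enough $\alpha>0$ and every $\varphi\in\Phi$, there is a state with demand $d$ whose utility on $I$ is $u_0(p)+\alpha\varphi(x)$. Its active fraction is a fixed function of $p$ and $\varphi(x)$. Every mixture of at most $K$ such states lies in $\mathcal M_K$.*

## 4 Learning via Global Experimentation

Our main result is the following.

**Theorem 1.** *Under Assumption 2, for all $K,T\ge2$,*
$$R^{\rm hid}(K,T)\asymp\log T+\min\Big\{\sqrt T,\ \Big(\frac K{\log K}\Big)^{2/3}\Big\}.$$
*The upper bound does not need Assumption 2, and is attained by a policy that observes only the utilities $U_t$.*

### 4.1 Estimating Utility Gradients

The upper bound rests on a version of Example 1 that works uniformly over $\mathcal M_K$, even when utility curves cross or coincide.

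**Proposition 1.** *Let $\bar p\in I$ and $m\ge(K/\log K)^{4/3}$. There is an experiment that lasts $\mathrm{Poisson}(m)$ days, uses payments in $I$ within $\ell/m$ of $\bar p$, observes only utilities, and returns $\hat g$ such that, uniformly over $\mathcal M_K$,*
$$\mathbb E\big(\hat g-u'(\bar p)\big)^2\lesssim\frac1m+\Big(\frac K{m\log K}\Big)^2.$$

### 4.2 A First-Order Algorithm

Set $\kappa=\sigma/M$ and $m_j=(1+\kappa/2)^j$ for $j\ge0$. Epoch $j$ experiments near $\bar p_j$, obtains a gradient estimate $\hat g_j$, and sets
$$\bar p_{j+1}=\mathrm{Proj}_I(\bar p_j+\hat g_j/M).$$
The epoch's length is either an independent $\mathrm{Poisson}(m_j)$ variable or a fixed number between $m_j$ and $O(m_j)$. Let $e_j=\mathbb E(\bar p_j-p^*)^2$, and let $J$ be the first index with $m_J\ge2T$.

**Lemma 2.** *Suppose that, for some numbers $b_j$, epoch $j$ uses payments within $O(\sqrt{b_j})$ of $\bar p_j$ and*
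$$\mathbb E\big(\hat g_j-u'(\bar p_j)\big)^2\le O(b_j)+\sigma^2e_j/2.$$
*Then $\sum_{j\le i}m_je_j\lesssim1+\sum_{j<i}m_jb_j$ for every $i$, and the regret over $T$ days is $O\big(1+\sum_{j\le J}m_jb_j\big)$.*

### 4.3 Markets That Hide Their Gradient

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and is strictly increasing in between. We apply Lemma 1 to three kinds of states:

- the *top* state, $\varphi\equiv1$;
- the *bottom* state, $\varphi\equiv0$;
- a *ramp* with direction $s\in\{\pm1\}$ and phase $z\in[-2,2]$, given by $\varphi(x)=\psi(sx+z)$.

A ramp is *in transit* at $x$ if $|sx+z|<1$. Phases are always drawn uniformly and independently of everything else. For fixed $s$ and $|x|\le1$,
$$\mathbb P(\varphi(x)=1)=\frac{1+sx}4,\qquad \mathbb P(\varphi(x)=0)=\frac{1-sx}4,\qquad \mathbb P(\text{in transit})=\frac12.\tag{2}$$
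Given that the ramp is in transit, $sx+z$ is uniform on $(-1,1)$. One sighting in transit therefore says nothing about direction. Note also that $\mathbb E\psi'(z)=1/4$.

**Proposition 2.** *Under Assumption 2, for all large $T$ and every policy that does not observe state labels, there is a market on which the regret is $\gtrsim\sqrt T$. It consists of the top state, the bottom state and $O(T^{3/4}\log T)$ ramps.*

### 4.4 Comparison with Rates for Local Experimentation

In the mean-field limit, local experimentation reveals $u'_{A_t}(p_t)$ at no cost. Gradient ascent then has regret $O(\log T)$ for every $K$ (Hazan et al., 2007; Wager and Xu, 2021). The logarithmic lower bound in Appendix A.3 uses known curves and revealed states, so it also applies to local experimentation. The second term in Theorem 1 is thus the price of giving everyone the same payment.

## 5 Generalizations and Limitations

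### 5.1 Observing the State

A platform may be able to recognize the state afterwards, for example when the demands $d_a$ are distinct. Historical records may also give the state frequencies. Each kind of information changes the exponent.

**Theorem 2.** *Under Assumption 2, for all $K,T\ge2$,*
$$R^{\rm lab}(K,T)\asymp\log T+\min\{\sqrt T,K^{1/2}\},\qquad R^{\rm freq}(K,T)\asymp\min\{\sqrt T,K^{1/3}\}.$$

### 5.2 Demand Shocks Alone

Our hard markets vary the supply curve across states. When demand is bounded, such variation is necessary for any separation in rates. This is relevant because the simulations of Wager and Xu vary only demand.

**Proposition 3.** *Consider markets satisfying Assumption 1 in which all states share one choice function and $d_a\le1$. A global policy that observes only demand and utility has regret $O(\log T)$ on these markets, uniformly in the number of states.*

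### 5.3 Limitations

All our results concern the mean-field limit. The experiment in Proposition 1 uses extremely small payment changes and needs correspondingly precise observations. Its role is to show that the lower bound cannot be improved, and we make no claim about its performance at realistic market sizes. Our upper bounds also assume i.i.d. states, whereas the regret guarantee of Wager and Xu holds for arbitrary state sequences.

## 6 Discussion

Large daily fluctuations do not by themselves make global experimentation slow. In this model, the obstacle is a large number of rare supply conditions, especially when they can pass for common ones. It would be useful to know the sharp rates for arbitrary state sequences, and for states that recur only approximately.

## Appendix A: Proofs of Main Results

We write $P_L$ for the Chebyshev polynomial of the first kind of degree $L$.

### A.1 Proof of Proposition 1

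**The experiment.** Put $B=\lceil m^2\rceil$ and $\tau=1/(8mB)$. Take a subinterval of $I$ of length $\ell/m$ containing $\bar p$, and draw $y$ uniformly from its left half. Independently, draw $\iota$ uniformly from $\{0,\dots,\lceil mK^2\rceil-1\}$ and $N\sim\mathrm{Poisson}(m)$. Set
$$\delta=\delta_0\tau^\iota,\qquad\zeta=\delta/(8MB).$$
Here $\delta_0=\delta_0(K,m)>0$ is small enough that $B\zeta\le\ell/(2m)$ and $B^2\zeta\le1/m$. We restrict it once more below.

If $N\le B$, pay $y+i\zeta$ on day $i=1,\dots,N$. Otherwise, pay $\bar p$ throughout and return $0$. The second case has probability at most $1/m$.

**Separating the states.** We claim that, with probability at least $1-2/m$, every difference $v=u_a-u_{a'}$ satisfies
$$|v(y)|>\delta,\qquad\text{or else}\qquad|v(y)|\le\tau\delta\ \text{ and }\ |v'(y)|\le\tau.\tag{3}$$

The intervals $(\tau\delta,\delta]$ are disjoint for different $\iota$. Hence the probability that some $|v(y)|$ lies in the chosen interval is at most $1/m$.

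Next, cut $I$ into $O(1/\tau)$ pieces of length at most $\tau/(4M)$. If $|v'|>\tau$ somewhere on a piece, then $v'$ has constant sign and $|v'|\ge\tau/2$ on all of it. The set $\{|v|\le\delta_0\}$ then has measure at most $4\delta_0/\tau$ in that piece. So the probability that some pair has $|v(y)|\le\delta_0$ and $|v'(y)|>\tau$ is $O(mK^2\delta_0/\tau^2)$. We choose $\delta_0$ to make this at most $1/m$, which proves the claim.

Condition on $(y,\iota)$ satisfying (3). Since $2\tau\le1$, the relation $|u_a(y)-u_{a'}(y)|\le\delta$ is an equivalence relation. For a class $C$, let $w_C$ be its probability and $g_C$ the $w$-weighted average of $u_a'(y)$ over $C$. Then $u'(y)=\sum_Cw_Cg_C$.

We have $|U_i-u_{A_i}(y)|\le\delta/8$. Two utilities therefore differ by at most $3\delta/8$ within a class, and by more than $3\delta/4$ across classes. Thresholding at $\delta/2$ groups the days by class. For days $i<i'$ in class $C$, Taylor's theorem and (3) give
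$$\frac{U_{i'}-U_i}{(i'-i)\zeta}=g_C+O\Big(\frac{\tau\delta}\zeta+B\tau+B^2\zeta\Big)=g_C+O(1/m).\tag{4}$$

**Correcting for rare classes.** Let $L=\lceil(\log K)/8\rceil$ and
$$Q(\lambda)=\frac{1-P_L(1-\lambda/L)}L,\qquad\beta(j)=Q^{(j)}(0).$$
The identity $P_L^{(j)}(1)=\prod_{i=0}^{j-1}(L^2-i^2)/(2i+1)$ gives $\beta(0)=0$, $\beta(1)=1$ and $|\beta(j)|\le L^{j-1}/j!\le e^L$.

For $0\le\lambda\le2L$ we have $|P_L(1-\lambda/L)|\le1$. For larger $\lambda$ we have $|P_L(1-\lambda/L)|\le(2\lambda/L)^L\le e^\lambda$. Thus, for $X\sim\mathrm{Poisson}(\lambda)$ and every $\lambda\ge0$,
$$|\mathbb E\beta(X)|=e^{-\lambda}|Q(\lambda)|\le2/L.$$

The class counts $N_C$ are independent $\mathrm{Poisson}(mw_C)$ variables. Consequently,
$$\tilde g=\frac1m\sum_C\big(N_C-\beta(N_C)\big)g_C$$
estimates $u'(y)$ with bias at most $2MK/(mL)$ and variance at most $2M^2(m+Ke^{2L})/m^2$. The variance is $O(1/m)$, because $Ke^{2L}\lesssim K^{5/4}\lesssim m$.

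Only classes with $N_C\ge2$ contribute to $\tilde g$. Define $\hat g$ by replacing each such $g_C$ by a quotient from (4) and clipping the result to $[-M,M]$. Return $0$ if thresholding does not partition the days.

The replacement changes the estimate by $O((N+Ke^L)/m^2)$, which has second moment $O(m^{-2})$. The exceptional events add $O(1/m)$ to the mean squared error. Finally, $|u'(y)-u'(\bar p)|\lesssim1/m$. ∎

### A.2 Proof of Proposition 2

We need two lemmas, proved in Appendix B. The first produces a net flow that is almost invisible among repeated states.

**Lemma 3.** *For every integer $L\ge2$, there is a random pair $(\lambda,\xi)$, where $\xi\in\{\pm1\}$ and $\lambda$ takes at most $L+2$ values in $[0,L/20]$, such that*
$$\mathbb E[\xi\lambda]=\frac1{180L},\qquad\mathbb E\lambda\le\frac1{20L}.$$
*Moreover, if $c\in[0,1]$ and $N$ is conditionally $\mathrm{Poisson}(c\lambda)$, then*
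$$\big|\mathbb E[\xi\mathbf 1_{N=1}]-c\,\mathbb E[\xi\lambda]\big|+\sum_{j\ge2}\big|\mathbb E[\xi\mathbf 1_{N=j}]\big|\le e^{-L}.$$

The second is a two-point testing argument. The *record* of a policy consists of its random seed and everything it observes.

**Lemma 4.** *Let $c_0>0$ be a sufficiently small constant, and let $\varepsilon=(1+o(1))c_0T^{-1/4}$ as $T\to\infty$. Let $\Pi_\theta$, $\theta=\pm1$, be priors on markets satisfying Assumption 1. Suppose that:*

*(a) under $\Pi_\theta$, $u'(p_0)=(\theta+o_P(1))\,\alpha\varepsilon/(4\ell)$;*

*(b) for large $T$ and every policy that always has $\sum_{t\le T}x_t^2\le\sqrt T$, the laws of the record under the two priors are within $1/2$ in total variation.*

*Then, for large $T$, every policy has average regret $\gtrsim\sqrt T$ under one of the priors.*

**The priors.** Let $L=\lceil2\log T\rceil$ and $k=\lceil360c_0LT^{3/4}\rceil$. Draw $k$ independent pairs $(\lambda_a,\xi_a)$ from Lemma 3. Under $\Pi_\theta$, ramp $a$ has probability and direction
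$$w_a=\lambda_a/(2T),\qquad s_a=\theta\xi_a,$$
and a uniform phase $z_a$. The ramps have total probability at most $kL/T=o(1)$. The top and bottom states share the rest equally. Set
$$\varepsilon=k\,\mathbb E[\xi_aw_a]=\frac k{360LT},\qquad h=\frac k2\,\mathbb Ew_a\in\Big[\frac\varepsilon2,\frac{9\varepsilon}2\Big].$$

The derivative $u'(p_0)=(\alpha/\ell)\sum_aw_as_a\psi'(z_a)$ has mean $\theta\alpha\varepsilon/(4\ell)$ and standard deviation $O(L\sqrt k/T)=o(\varepsilon)$. This gives (a). We prove (b) in three steps. By Lemma 1, we may take the observation on day $t$ to be $\varphi_{A_t}(x_t)$.

**Step 1: Aggregate masses concentrate.** Let $W^\uparrow(x)$, $W^\downarrow(x)$ and $W^\circ(x)$ be the total probabilities of the ramps that are at height $1$, at height $0$, and in transit. By (2),
$$\mathbb EW^\circ(x)=h,\qquad\mathbb E[W^\uparrow(x)-W^\downarrow(x)]=\theta\varepsilon x/2.$$

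The Dvoretzky–Kiefer–Wolfowitz inequality says that the empirical distribution function of $k$ i.i.d. real variables has uniform error above $L/\sqrt k$ with probability at most $2e^{-2L^2}$ (Massart, 1990). Apply it after encoding $(\lambda_a,s_a,z_a)$ as a point in one of at most $2(L+2)$ disjoint copies of $[-2,2]$. Each of the three masses is a weighted sum of one interval count from each copy, with weights at most $L/(40T)$.

Hence, with probability $1-o(1)$, all three masses are within
$$\Delta=L^3\sqrt k/T$$
of their means, simultaneously for all $x$. Call such a market *typical*. Note that $\Delta=o(h)$ and $T\Delta^2=O(L^7T^{-1/4})=o(1)$.

**Step 2: An auxiliary experiment.** Let $c_h=-\log(1-h)/h=1+O(h)$. In the auxiliary experiment, each ramp $a$ receives an independent $\mathrm{Poisson}(c_hw_a)$ number of *calls* each day. If any calls go to ramps in transit at $x_t$, one of those calls is chosen uniformly and the height of its ramp is shown. Otherwise, a coin is tossed: it shows $1$ with probability
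$$\frac12+\frac{\theta\varepsilon x_t}{4(1-h)},\tag{5}$$
and $0$ with the remaining probability.

Fix a typical market and a payment $x$. The probabilities of a height in $(0,1)$ and of height $1$ are:

| | Height in $(0,1)$ | Height $1$ |
|---|---|---|
| Real | $W^\circ$ | $\frac12(1-W^\circ+W^\uparrow-W^\downarrow)$ |
| Auxiliary | $1-e^{-c_hW^\circ}$ | $e^{-c_hW^\circ}\big(\frac12+\frac{\theta\varepsilon x}{4(1-h)}\big)$ |

The rows agree when the masses equal their means. The probabilities of heights $0$ and $1$ therefore differ by $O(\Delta)$, and they all exceed $1/4$.

For the remaining outcome, the function $v\mapsto v-1+e^{-c_hv}$ vanishes at $h$ and has derivative $O(h)$ on $[0,2h]$. So the two probabilities differ by $O(h\Delta)$, and both are of order $h$. Given this outcome, both experiments choose a ramp in transit with probability proportional to $w_a$.

The one-day $\chi^2$ divergence, and hence the Kullback–Leibler (KL) divergence, is thus $O(\Delta^2)$ uniformly in $x$. By the chain rule and Pinsker's inequality, the real and auxiliary records are within $O(\sqrt T\Delta)$ in total variation. After averaging over either prior, they are within $o(1)$.

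**Step 3: The auxiliary record hides $\theta$.** Given $\lambda_a$, the total number $N_a$ of calls to ramp $a$ is $\mathrm{Poisson}(c_h\lambda_a/2)$. Define its *signature* as
$$(N_a,\ s_a\mathbf 1_{N_a\ge2}).$$
The two laws of one signature are at total variation distance $\sum_{j\ge2}|\mathbb E[\xi_a\mathbf 1_{N_a=j}]|\le e^{-L}$. The two laws of the full list are therefore within $ke^{-L}=o(1)$.

Condition on the signatures. The days of the calls and the phases have laws that do not depend on $\theta$. Ramps with no calls play no role, and ramps with at least two calls have directions fixed by the conditioning.

A ramp with exactly one call has no influence before the day $t$ of that call. Its phase is therefore independent of $x_t$ and of its direction. By (2), it is in transit with probability $1/2$, at a uniform position, whatever its direction. If it is not in transit, it is ignored. Its contribution can thus be simulated without knowing $\theta$.

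The only remaining dependence on $\theta$ is through the coins (5). By the chain rule, the conditional KL divergence between the two records is
$$O\Big(\varepsilon^2\,\mathbb E\sum_tx_t^2\Big)=O(\varepsilon^2\sqrt T)=O(c_0^2).$$
Combining the steps, the real records are within $O(c_0)+o(1)$ in total variation. This proves (b) for small $c_0$, and Lemma 4 finishes the proof. ∎

### A.3 Proof of Theorem 1

**Upper bound.** We first describe the finite-difference experiment of Kiefer and Wolfowitz (1952). Take a subinterval of $I$ of length $\zeta=\ell m^{-1/4}$ containing $\bar p$. Pay each endpoint for $\lceil m\rceil$ days, and divide the difference in mean utility by $\zeta$. The mean squared error is $O(\zeta^2+1/(m\zeta^2))$, so Lemma 2 applies with $b=m^{-1/2}$.

Use this experiment while $m_j<m_*=(K/\log K)^{4/3}$, and Proposition 1 afterwards. The early epochs contribute $O(\min\{\sqrt T,\sqrt{m_*}\})$ to $\sum_{j\le J}m_jb_j$. Later epochs enter the sum only if $m_*\lesssim T$. They contribute
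$$O\Big(\log T+\frac{(K/\log K)^2}{m_*}\Big)=O(\log T+\sqrt{m_*}).$$

**Logarithmic lower bound.** Take the two states $u_0\pm\alpha x$, with probabilities $\pi$ and $1-\pi$, where $\pi$ is uniform on $[0,1]$. Tell the platform both curves and all past states.

The first-order condition gives $\pi=\frac12-\ell u_0'(p^*)/(2\alpha)$. Replacing $p^*$ by $p_t$ yields an estimator of $\pi$ with error $O(|p_t-p^*|)$. The Bayes risk for $\pi$ from $t-1$ Bernoulli observations is $1/(6(t+1))$. Hence $\mathbb E(p_t-p^*)^2\gtrsim1/t$, and the regret is $\gtrsim\log T$.

**Remaining lower bound.** Minimax regret is nondecreasing in $K$ and $T$. Apply Proposition 2 at horizon $T'=\lfloor\min\{T,cm_*\}\rfloor$. For a small constant $c$, it uses at most $K$ states and gives regret $\gtrsim\sqrt{T'}$. If $T'$ is too small for the proposition to apply, the logarithmic bound already suffices. ∎

### A.4 Proof of Theorem 2

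**Upper bound with labels.** Use finite differences until the first epoch $j_0$ with $m_{j_0}\ge C_1K$, where $C_1$ is a large constant. If $j_0>J$, then $T\lesssim K$ and the regret is $O(\sqrt T)$, as required. Otherwise $K\lesssim T$, and Lemma 2 gives $e_{j_0}\lesssim K^{-1/2}$.

Before epoch $j_0$, run a single calibration experiment. Take a subinterval of $I$ of length $\zeta=\ell K^{-1/4}$ containing $\bar p_{j_0}$, and pay each endpoint for $K$ days. This adds $O(\sqrt K)$ to the regret.

For a set $H$ of labels, let $\Gamma(H)$ be the difference between the two sample means of $U_t\mathbf 1_{A_t\in H}$, divided by $\zeta$. For fixed $H$ and $\bar p_{j_0}$, its variance is $O(w(H)K^{-1/2})$. Its mean is $\sum_{a\in H}w_a\big(u_a'(\bar p_{j_0})+O(\zeta)\big)$.

In epoch $j\ge j_0$, write $m=m_j$. Take a subinterval of $I$ of length $\ell/m$ containing $\bar p_j$, and pay each endpoint for $\lceil m\rceil$ days. Let $H$ be the set of labels absent from the first batch. Each second-batch day with $A_t\notin H$ reveals a secant slope equal to $u'_{A_t}(\bar p_j)+O(1/m)$. Let $\hat g_j$ be the sum of these slopes divided by $\lceil m\rceil$, plus $\Gamma(H)$.

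The set $H$ is independent of all earlier data, and
$$\mathbb Ew(H)^2\le\mathbb Ew(H)\le r(m):=\sum_aw_ae^{-mw_a}\le K/m.$$
It follows that
$$\mathbb E\big(\hat g_j-u'(\bar p_j)\big)^2\lesssim\frac1m+r(m)\Big(K^{-1/2}+\mathbb E(\bar p_j-\bar p_{j_0})^2\Big)\lesssim\frac1m+\frac{r(m)}{\sqrt K}+\frac{e_j}{C_1}.$$
The implied constants do not depend on $C_1\ge1$. For large $C_1$, Lemma 2 therefore applies with $b_j=1/m_j+r(m_j)/\sqrt K$.

Since the $m_j$ grow geometrically, $\sum_jm_jw_ae^{-m_jw_a}=O(1)$ for each $a$. Thus $\sum_jm_jr(m_j)\lesssim K$, and the regret is $O(\log T+\sqrt K)$.

**Lower bound with labels.** The logarithmic bound was proved above. As in A.3, it remains to prove a $\sqrt T$ bound for large $T$, now using $k=4T$ states.

Let $L=\lceil2\log T\rceil$ and $\varepsilon=c_0T^{-1/4}$. Draw $k$ independent ramps as follows. With probability $1/2$, set $\lambda_a=1$ and choose $s_a$ uniformly. Otherwise, draw $(\lambda_a,\xi_a)$ from Lemma 3 and choose $s_a$ with conditional mean $\theta\rho\xi_a$. Here
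$$\rho=360L\varepsilon\bar\lambda=o(1),\qquad\bar\lambda=\mathbb E\lambda_a\in[1/2,1].$$
Take $w_a$ proportional to $\lambda_a$, or uniform if all $\lambda_a$ vanish. Since $\mathbb E[\lambda_as_a]=\theta\varepsilon\bar\lambda$ and $L/\sqrt k=o(\varepsilon)$, Chebyshev's inequality gives condition (a) of Lemma 4.

Draw independent $N_a\sim\mathrm{Poisson}(\lambda_a)$, and list $N_a$ copies of each label in a uniformly random order. Given the market and the list's length, its entries are i.i.d. with law $w$. The length is at least $T$ with probability $1-o(1)$, so we may use the list as the state sequence at a cost of $o(1)$ in total variation.

As in A.2, the two laws of the signatures are within $ke^{-L}=o(1)$. Condition on the signatures and the order. Lemma 3 and $\mathbb P(N_a=1)\ge1/(2e)$ give
$$\mathbb E[s_a\mid N_a=1]=\theta\varepsilon',\qquad|\varepsilon'|\lesssim\rho/L\lesssim\varepsilon.$$
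By (2), a day whose state has $N_a=1$ contributes $O(\varepsilon^2x_t^2)$ to the KL divergence. The curves of states with $N_a\ge2$ have the same conditional law under both priors. The total divergence is $O(c_0^2)$, which gives (b).

**Upper bound with known frequencies.** Use finite differences while $m_j<K^{2/3}$. Afterwards, split the $\mathrm{Poisson}(m)$ days of an epoch by fair coins between the endpoints of a subinterval of $I$ of length $\ell/m$ containing $\bar p_j$.

State $a$ is seen at both endpoints with the known probability $\pi_a=(1-e^{-mw_a/2})^2$, independently across states. Sum the secant slopes of these states with weights $w_a/\pi_a$. The bias is $O(1/m)$, and the variance is at most
$$M^2\sum_{a:\,w_a>0}w_a^2(\pi_a^{-1}-1)\lesssim K/m^2,$$
because $v^2\big((1-e^{-v})^{-2}-1\big)$ is bounded on $(0,\infty)$. Lemma 2, with $b_j=K/m_j^2$ in these epochs, gives regret $O(\min\{\sqrt T,K^{1/3}\})$.

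**Lower bound with known frequencies.** The one-state markets $u_0\pm\alpha x$ have different optima, so the first day already has regret $\gtrsim1$.

For large $T$, take $k=\lceil T^{3/2}\rceil$ equally likely ramps. Their directions are independent with mean $\theta\varepsilon$, where $\varepsilon=c_0T^{-1/4}$. Condition (a) holds because $k^{-1/2}=o(\varepsilon)$.

Condition on the label sequence, and reveal the direction and phase of every repeated state. There are at most $T^2/k\le\sqrt T$ such states in expectation, and each contributes $O(\varepsilon^2)$ to the KL divergence. By (2), each day with an unrepeated state contributes $O(\varepsilon^2x_t^2)$. The total is $O(c_0^2)$, so (b) holds. Apply this at a horizon of order $\min\{T,K^{2/3}\}$. ∎

### A.5 Proof of Proposition 3

Fix $p$ and demands $d<d'$, with equilibria $\mu$ and $\mu'$. The increasing function $v\mapsto v-f(p\,\omega(d'/v))$ is nonpositive at $\mu$ and nonnegative at $\mu d'/d$. Thus $\mu\le\mu'\le\mu d'/d$.

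Served demand $\mu\,\omega(d/\mu)$ is nondecreasing in both arguments, homogeneous of degree one, and at most $d$. It therefore rises by at most $d'-d$. Hence
$$|u_a(p)-u_{a'}(p)|\le\gamma|d_a-d_{a'}|.$$

In an epoch, first pay $\bar p$ for $\lceil m\rceil$ pilot days. Then take a subinterval of $I$ of length $\zeta=\ell m^{-1/2}$ containing $\bar p$, and pay each endpoint for $\lceil m\rceil$ days. From each utility, subtract that of the pilot day with the nearest demand. Divide the difference in mean residuals by $\zeta$.

Given the pilot days, the subtracted terms cancel in expectation, so the bias is $O(\zeta)$. The nearest-neighbor distances of finitely many points in $[0,1]$ sum to at most $2$. By exchangeability, the distance from a new demand to the pilot demands has mean $O(1/m)$, and so does its square.

Each residual thus has second moment $O(1/m)$. The estimator has mean squared error $O(\zeta^2+1/(m^2\zeta^2))=O(1/m)$. Apply Lemma 2 with $b_j=1/m_j$. ∎

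## Appendix B: Proofs of Technical Results

### B.1 Proof of Lemma 1

Enlarge $I$ slightly to a compact interval $I'\subset(0,\gamma)$ on which $|x|\le2$ and the displayed conditions of Assumption 2 still hold. Let $\chi$ be a smooth cutoff that equals $1$ on $I$ and vanishes near the ends of $I'$. With $q(\mu)=\omega(d/\mu)$, define on $I'$
$$\mu_\varphi(p)=G^{-1}\Big(\frac{u_0(p)+\alpha\chi(p)\varphi(x)}{\gamma-p}\Big),\qquad y_\varphi(p)=p\,q(\mu_\varphi(p)).$$
Because $G'>0$ near $\mu_0(I')$, these functions are well defined for small $\alpha$. As $\alpha\to0$, they converge in $C^2$, uniformly over $\Phi$, to $\mu_0$ and $y_0=p\,q(\mu_0)$.

Differentiating $y_0=p\,q(f_0(y_0))$ gives
$$y_0'=\frac{q}{1-p\,q'f_0'}>0,$$
since $q\ge G'>0$ and $q'\le0$. Also $\mu_0'=f_0'y_0'>0$. For small $\alpha$, both $y_\varphi$ and $\mu_\varphi$ therefore have positive derivatives. They agree with $y_0$ and $\mu_0$ near the ends of $I'$.

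Set $f_\varphi=\mu_\varphi\circ y_\varphi^{-1}$ on $y_0(I')$, and $f_\varphi=f_0$ elsewhere. This is a nondecreasing $C^2$ function into $[0,1]$, with second derivative bounded uniformly over $\Phi$. By construction $\mu_\varphi$ solves (1), and the utility on $I$ is as claimed.

For small $\alpha$, the strict bounds on $u_0$ and the signs of $u_0'$ at the ends of $I$ persist. They pass to mixtures, which gives Assumption 1. ∎

### B.2 Proof of Lemma 2

Assumption 1 gives $|p+u'(p)/M-p^*|\le(1-\kappa)|p-p^*|$. Projection is nonexpansive, so
$$|\bar p_{j+1}-p^*|\le(1-\kappa)|\bar p_j-p^*|+\kappa\,|\hat g_j-u'(\bar p_j)|/\sigma.$$
Squaring and using convexity yields $e_{j+1}\le(1-\kappa/2)e_j+O(b_j)$. Hence
$$m_{j+1}e_{j+1}\le(1-\kappa^2/4)\,m_je_j+O(m_jb_j).$$
Summing proves the first claim.

Epoch $j$ has expected regret $O(m_j(e_j+b_j))$. By Chebyshev's inequality, epoch $J$ lasts fewer than $T$ days with probability at most $2/T$. Later epochs therefore add only $O(1)$ to the regret over the first $T$ days. ∎

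### B.3 Proof of Lemma 3

Let $\eta=L^{-2}$, and let $y_0<\dots<y_L$ be the points of $[\eta,1]$ at which $P_L\big((1+\eta-2y)/(1-\eta)\big)$ equals $(-1)^i$. Let $\nu_i$ be the value at $0$ of the $i$th Lagrange basis polynomial for these points. Then
$$\sum_i\nu_iy_i^j=\mathbf 1_{j=0}\qquad(0\le j\le L).$$
The sign of $\nu_i$ is $(-1)^i$, so
$$\sum_i|\nu_i|=P_L\Big(\frac{1+\eta}{1-\eta}\Big)\le\Big(\frac{L+1}{L-1}\Big)^L\le9.$$

Give $(\lambda,\xi)=(Ly_i/20,(-1)^i)$ probability $\eta|\nu_i|/(9y_i)$, and put the remaining probability on $(0,1)$. Then $\mathbb E\lambda\le1/(20L)$ and $\mathbb E[\xi\lambda]=1/(180L)$. Moreover, $\mathbb E[\xi\lambda^j]=0$ for $2\le j\le L+1$.

For $j\ge1$, expand
$$\mathbb E[\xi\mathbf 1_{N=j}]=\sum_{i\ge0}\frac{(-1)^ic^{i+j}}{i!\,j!}\,\mathbb E[\xi\lambda^{i+j}].$$
The term of degree one is $c\,\mathbb E[\xi\lambda]$, and the terms of degrees $2,\dots,L+1$ vanish. The absolute values of the remaining terms, summed over $j$, total at most
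$$\sum_{r\ge L+2}\frac{(L/10)^r}{r!}\le\sum_{r\ge L+2}(e/10)^r\le e^{-L}.\qquad∎$$

### B.4 Proof of Lemma 4

By (a) and the curvature bounds, with $\Pi_\theta$-probability $1-o(1)$,
$$\frac{\alpha\varepsilon}{8\ell M}\le\theta(p^*-p_0)\le\frac{\alpha\varepsilon}{2\ell\sigma}.\tag{6}$$

Fix any policy. Let $E_\theta$ be the event that $\sum_tx_t^2\le\sqrt T$ and that $\theta x_t>0$ on more than half of the days. The two events are disjoint.

Consider the modified policy that switches permanently to $p_0$ just before $\sum_tx_t^2$ would exceed $\sqrt T$. Its record determines whether $E_\theta$ occurs for the original policy. By (b),
$$\mathbb P_{+}(E_{+})+\mathbb P_{-}(E_{-})\le3/2.$$
So for some $\theta$, with probability at least $1/4-o(1)$, the bounds (6) hold and $E_\theta$ fails.

On this event there are two cases. If $\sum_tx_t^2>\sqrt T$, then for small $c_0$,
$$\sum_t(p_t-p^*)^2\ge\frac{\ell^2\sqrt T}2-T(p^*-p_0)^2\ge\frac{\ell^2\sqrt T}4.$$
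Otherwise, $\theta x_t\le0$ on at least half of the days, and
$$\sum_t(p_t-p^*)^2\ge\frac T2(p^*-p_0)^2\gtrsim\sqrt T.$$
Strong concavity turns either inequality into regret $\gtrsim\sqrt T$. ∎
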